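# A short proof of residual-tube certificate transfer for arctangent losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Daci et al. transfer a stationarity bound for an arctangent loss from a discretized observation map to a continuous one. Their theorem holds at a fixed parameter, for an enlarged residual tube, under pointwise bounds on the map error, the Jacobian error and the Jacobian. This note proves it from the definitions, with the same constants and for the same exponents $q\in\{1\}\cup[2,\infty)$. A product estimate and one application of the Cauchy–Schwarz inequality replace the loss-curvature calculations of the original proof. The simplification concerns that scalar step, and the original witness is retained. Two supplementary propositions extend the theorem to $1<q<2$ and characterize the constants that may appear in its map-error term.

**Keywords.** ODE calibration, Stationarity certificate, Residual tube, Arctangent loss, Lipschitz constant.

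**2010 Mathematics Subject Classification.** 65L09, 49J52, 90C26, 26D05.

## 1. INTRODUCTION

Parameters of a differential equation are usually fitted through a numerical solver. The solver perturbs both the residuals and their derivatives. When the loss has a cusp at zero, a small perturbation can reverse a residual's sign and change its slope by a large amount.

Theorem 8.1 of Daci et al. [3] controls this effect for inverse-power arctangent losses. At a common parameter it gives

$$
\underbrace{R^{q,\lambda}_{\tau+e_h,0}}_{\text{continuous map, enlarged tube}}
\;\le\;
\underbrace{R^{q,\lambda}_{\tau,h}}_{\text{discrete map}}
+\underbrace{\sum_i a_i\,(E_{i,h}/c+Q_iL_qe_{i,h})}_{\text{inflation}} .
\tag{1.1}
$$

Here $e_{i,h}$ bounds the map error, $E_{i,h}$ the Jacobian error and $Q_i$ the continuous Jacobian row. The contribution of this note is a shorter route to Eq. (1.1). The entire proof consists of Lemma 2.2 and Theorem 3.1, and it invokes no result of [3].

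The original argument has a scalar part and a vector part. The scalar part shows that the loss weight $w_q$ is $L_q$-Lipschitz, using derivative calculations from three earlier results of that paper. The vector part constructs a witness and applies the triangle inequality. Here the scalar part is reduced to two displayed inequalities, without differentiating $w_q$ or locating a maximum. Table 1 compares the steps.

TABLE 1. Steps of the two proofs. Numbers in the middle column refer to [3].

| Step | Original proof | Present proof |
|---|---|---|
| Variation of $w_q$ | Explicit formula for $w_q'$ (Theorem 3.3) | Direct comparison of two values, Eq. (2.5) |
| Dependence on $q$ | Termwise bound for $q\ge2$, with $q=1$ treated separately (Proposition 3.4) | Contained in Eq. (2.5) |
| Constant $9/(8\sqrt3)$ | Maximization of $2cu/(c^2+u^2)^2$ (Lemma 2.2) | Cauchy–Schwarz, Eq. (2.6) |
| Witness and vector comparison | Proof of Theorem 8.1 | Same construction |

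The closest earlier work is [3], which appears to contain the only previous proof. Royset [4, 5] estimates errors in composite optimality conditions through distances between graphs of set-valued mappings. Tian and So [6] test near-stationarity of two-layer ReLU networks by rounding to a nearby activation pattern. Those results are not used below. The scalar tools are classical. In particular, Eq. (2.6) is an algebraic form of the bound on the product of the sines of a triangle's angles [1].

Section 2 fixes the notation and estimates the weight. Section 3 proves the transfer theorem. Section 4 contains two supplements on which that proof does not depend.

## 2. RESIDUAL TUBES AND THE SCALAR WEIGHT

Let $N,p\ge1$, let $\Theta\subset\mathbb R^p$ be nonempty, closed and convex, and fix $\theta\in\Theta$. Its normal cone is
$$N_\Theta(\theta)=\{n:\langle n,v-\theta\rangle\le0\text{ for all }v\in\Theta\}.$$
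Fix responses $y_i$, weights $a_i>0$, a scale $c>0$, a coefficient $\lambda\ge0$ and a penalty $P$ that is continuously differentiable near $\theta$.

The continuous map $g_0$ and the discrete map $g_h$ send $\mathbb R^p$ to $\mathbb R^N$ and are differentiable at $\theta$. For $b\in\{0,h\}$, write $r_{i,b}=y_i-g_{i,b}(\theta)$. The Jacobian of $g_b$ at $\theta$ is $J_b$, with rows $J_{i,b}$.

For $q\ge1$ and $u\ge0$, put

$$
G_c(u)=\frac2\pi\operatorname{atan2}(c,u)=1-\frac2\pi\arctan\frac uc,\qquad
w_q(u)=\frac{c\,G_c(u)^{q-1}}{c^2+u^2},\qquad
L_q=\frac{9}{8\sqrt3\,c^2}+\frac{2(q-1)}{\pi c^2}.
\tag{2.1}
$$

The exponent set of [3] is $\mathcal Q=\{1\}\cup[2,\infty)$.

**Definition 2.1** (Witness and tube residual [3]). Let $\rho\in[0,\infty)^N$ and $b\in\{0,h\}$. A *$(\rho,b)$-witness* is a pair $(\alpha,n)\in\mathbb R^N\times N_\Theta(\theta)$ such that, for each $i$,

$$
\begin{cases}
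\alpha_i=a_i\operatorname{sgn}(r_{i,b})\,w_q(|r_{i,b}|), & \text{if } |r_{i,b}|>\rho_i,\\[2pt]
|\alpha_i|\le a_i/c, & \text{if } |r_{i,b}|\le\rho_i .
\end{cases}
\tag{2.2}
$$

The *tube residual* is

$$
R^{q,\lambda}_{\rho,b}(\theta)=\inf\big\{\|-J_b^\top\alpha+\lambda\nabla P(\theta)+n\|_\infty:\ (\alpha,n)\text{ is a }(\rho,b)\text{-witness}\big\}.
\tag{2.3}
$$

**Lemma 2.2** (Two-point weight estimate). *For $q\in\mathcal Q$ and $u,v\ge0$,*

$$
0\le w_q(u)\le 1/c,\qquad |w_q(u)-w_q(v)|\le L_q|u-v|.
\tag{2.4}
$$

*Proof.* Set $x=u/c$ and $z=v/c$. Both factors of $c\,w_q(u)=G_c(u)^{q-1}\cdot(1+x^2)^{-1}$ lie in $[0,1]$, which gives the first bound. It also shows that the product changes by at most the sum of the changes in its factors. The arctangent is $1$-Lipschitz, and $t\mapsto t^{q-1}$ is $(q-1)$-Lipschitz on $(0,1]$ for $q\in\mathcal Q$. Hence

$$
c\,|w_q(u)-w_q(v)|\le\left(\frac{2(q-1)}{\pi}+\frac{x+z}{(1+x^2)(1+z^2)}\right)|x-z|.
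\tag{2.5}
$$

The Cauchy–Schwarz inequality, followed by $(A+B)^2\ge4AB$, gives

$$
\Big(x^2+\tfrac13+\tfrac23\Big)\Big(\tfrac13+z^2+\tfrac23\Big)\ \ge\ \Big(\frac{x+z}{\sqrt3}+\frac23\Big)^2\ \ge\ \frac{8\sqrt3}{9}\,(x+z).
\tag{2.6}
$$

The bracket in Eq. (2.5) is therefore at most $c^2L_q$, and $|x-z|=|u-v|/c$. $\square$

The constant has a geometric meaning. For $x=\cot s$ and $z=\cot t$, the second fraction in Eq. (2.5) equals $\sin s\,\sin t\,\sin(\pi-s-t)$. The value $9/(8\sqrt3)=\sin^3(\pi/3)$ corresponds to the equilateral triangle.

## 3. CERTIFICATE TRANSFER

Together with Eq. (2.4), the next statement contains all assertions of Theorem 8.1 in [3].

**Theorem 3.1** (Transfer at a fixed parameter). *In the setting of Section 2, let $q\in\mathcal Q$ and $\tau\in[0,\infty)^N$. Assume that finite nonnegative numbers $e_{i,h},E_{i,h},Q_i$ satisfy*

$$
|g_{i,h}(\theta)-g_{i,0}(\theta)|\le e_{i,h},\qquad
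\|J_{i,h}-J_{i,0}\|_2\le E_{i,h},\qquad
\|J_{i,0}\|_2\le Q_i\qquad(1\le i\le N).
\tag{3.1}
$$

*Put $e_h=(e_{i,h})_i$ and $B_{q,h}=\sum_i a_i(E_{i,h}/c+Q_iL_qe_{i,h})$. Then every $(\tau,h)$-witness $(\alpha,n)$ satisfies*

$$
R^{q,\lambda}_{\tau+e_h,0}(\theta)\le\widehat R+B_{q,h},\qquad
\widehat R=\|-J_h^\top\alpha+\lambda\nabla P(\theta)+n\|_\infty ,
\tag{3.2}
$$

*and consequently*

$$
R^{q,\lambda}_{\tau+e_h,0}(\theta)\le R^{q,\lambda}_{\tau,h}(\theta)+B_{q,h}.
\tag{3.3}
$$

*Both inequalities remain valid when $L_q$ is replaced by any Lipschitz constant of $w_q$ on $[0,\infty)$, and thus by any larger number.*

*Proof.* Following [3], obtain $\beta$ from $\alpha$ by resetting the $i$th entry to $a_i\operatorname{sgn}(r_{i,0})w_q(|r_{i,0}|)$ whenever $|r_{i,0}|>\tau_i+e_{i,h}$. Since $|\alpha_i|\le a_i/c$ for all $i$, the pair $(\beta,n)$ is a $(\tau+e_h,0)$-witness. At a reset index,
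$$\operatorname{sgn}(r_{i,0})\,r_{i,h}\ge|r_{i,0}|-e_{i,h}>\tau_i,$$
so $\alpha_i=a_i\operatorname{sgn}(r_{i,0})w_q(|r_{i,h}|)$. Lemma 2.2 now gives $|\beta_i-\alpha_i|\le a_iL_qe_{i,h}$ for all $i$. This is the only use of $L_q$. By the triangle inequality and $\|\cdot\|_\infty\le\|\cdot\|_2$,

$$
R^{q,\lambda}_{\tau+e_h,0}(\theta)-\widehat R\ \le\ \big\|(J_0-J_h)^\top\alpha+J_0^\top(\beta-\alpha)\big\|_2\ \le\ B_{q,h}.
\tag{3.4}
$$

This is Eq. (3.2), and the infimum over $(\alpha,n)$ gives Eq. (3.3). $\square$

## 4. INTERMEDIATE EXPONENTS AND ADMISSIBLE CONSTANTS

**4.1. The range $1<q<2$.** These exponents are excluded in [3]. The proof of Lemma 2.2 does not cover them either, because $t^{q-1}$ is not Lipschitz near zero. An additional calculation, which does differentiate the weight, removes the restriction.

**Proposition 4.1** (Intermediate exponents). *Lemma 2.2 and Theorem 3.1 also hold for $1<q<2$, with $L_q$ given by Eq. (2.1) and all other hypotheses unchanged.*

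*Proof.* The proof of Theorem 3.1 uses only Eq. (2.4), and $0\le w_q\le1/c$ holds as before. It therefore suffices to show $|w_q'|\le L_q$. Put $k=q-1\in(0,1)$, $x=u/c$ and $s=\pi/2-\arctan x\in(0,\pi/2]$. Differentiation and $G_c\le1$ give

$$
c^2|w_q'(u)|=G_c(u)^k\,\frac{2x+k/s}{(1+x^2)^2}
\le(1-k)\frac{2x}{(1+x^2)^2}+k\,\frac{2x+1/s}{(1+x^2)^2}.
\tag{4.1}
$$

The first fraction on the right is at most $9/(8\sqrt3)$, by Eq. (2.6) with $z=x$.

For the second, use the Cusa–Huygens inequality $\sin s/s\le(2+\cos s)/3$ for $0<s\le\pi/2$; see [2]. It holds because $s-3\sin s/(2+\cos s)$ vanishes at zero and has derivative $(1-\cos s)^2/(2+\cos s)^2$. Since $x=\cot s$, it yields
$$1/s\le\big(x+2\sqrt{1+x^2}\big)/3\le(2+x+x^2)/3.$$
Thus

$$
2x+\frac1s\le\frac{2+7x+x^2}{3}\le\frac{32}{25}(1+2x^2)\le\frac{32}{25}(1+x^2)^2 .
\tag{4.2}
$$

The middle inequality is equivalent to $167x^2-175x+46\ge0$, which holds because the discriminant is $-103$. Finally,
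$$32/25<0.649+0.636<9/(8\sqrt3)+2/\pi.$$
The right side of Eq. (4.1) is therefore at most $9/(8\sqrt3)+2k/\pi=c^2L_q$. $\square$

**4.2. Necessity of the weight estimate.** The transfer inequality implies the Lipschitz estimate used to prove it.

**Proposition 4.2** (Admissible constants). *Fix $q\ge1$, $c>0$ and $L\ge0$. Eq. (3.3), with $L$ in place of $L_q$, holds for all remaining data allowed in Theorem 3.1 if and only if $w_q$ is $L$-Lipschitz on $[0,\infty)$. For $q=1$, the least such constant is $L_1$.*

*Proof.* Sufficiency follows from the last clause of Theorem 3.1 and from Proposition 4.1.

For necessity, take $u,v>0$ with $|u-v|<\min\{u,v\}$. Choose $N=p=1$, $\Theta=\mathbb R$, $a_1=1$, $P=0$, $\theta=y_1=\tau_1=\lambda=0$, and

$$
g_0(t)=t-u,\qquad g_h(t)=t-v,\qquad e_{1,h}=|u-v|,\qquad E_{1,h}=0,\qquad Q_1=1.
\tag{4.3}
$$

Each residual lies outside its tube, and the normal cone is $\{0\}$. Eq. (3.3) then reads $w_q(u)\le w_q(v)+L|u-v|$. Exchanging $u$ and $v$ gives the two-sided bound. Subdividing an interval extends it to all $u,v>0$, and continuity includes zero.

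For $q=1$, Eq. (2.5) is an equality. Its bracket tends to $9/(8\sqrt3)$ as $x,z\to1/\sqrt3$, so no constant below $L_1$ is admissible. $\square$

## 5. DISCUSSION

The original proof is already elementary, and the gain is correspondingly modest. The derivative formula for the weight, the curvature maximization and the separate treatment of $q=1$ are no longer required. In Sections 2–3, the only estimates taken from calculus are the standard Lipschitz bounds for the arctangent and for a power.

No simpler witness is offered: the vector argument in Theorem 3.1 is that of [3]. Proposition 4.2 shows why the scalar step was the natural one to shorten. Any proof of Eq. (3.3) also proves the Lipschitz bound in Eq. (2.4). Optimality of $L_q$ is asserted only for $q=1$.

As in [3], the bounds in Eq. (3.1) are hypotheses. The conclusion is a stationarity bound for the enlarged tube at the given parameter, and it does not estimate parameter error.

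## 6. CONCLUSION

Lemma 2.2 and Theorem 3.1 prove the certificate-transfer theorem of [3] under its original hypotheses and with its original constants. The scalar work reduces to Eqs. (2.5) and (2.6). With the additional calculation in Proposition 4.1, the same theorem holds for every real exponent $q\ge1$.
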